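# Sharp Generalization Rates for Muon Beyond Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

When Muon trains a $d_1\times d_2$ matrix on $n$ examples, the nuclear norm of its population gradient is known to be $\widetilde O(\sqrt{rd/n})$, where $d=d_1+d_2$ and $r$ is the largest rank of an iterate. For the same algorithm and under the same assumptions, we replace $rd$ by a smaller quantity determined by the singular values of the iterates and the covariance of the gradient noise. The rank disappears when the singular values decay like $j^{-1/2}$. If the iterates are bounded and the noise covariances have a common upper bound of constant trace, then $rd$ improves in the leading term to $\min\{d_1,d_2\}+r\sqrt d$. With $k$ bounded derivatives, $\sqrt d$ improves further to $d^{1/k}$. We also show that the new quantity is optimal up to logarithmic factors: a matching lower bound holds at every sufficiently accurate stationary point of the empirical risk, and hence for Muon run to convergence.

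## 1 Introduction

Muon (Jordan et al., 2024) moves a weight matrix along the polar factor of its momentum. This is steepest descent for the operator norm, so progress is measured by the nuclear norm of the gradient. Once training examples are reused, a small empirical gradient no longer implies a small population gradient, and a generalization bound is needed.

The strongest such bound for Muon that we know is due to Anonymous (2026), whose main result has order $\widetilde O(\sqrt{r(d_1+d_2)/n})$. It counts the parameters of a rank-$r$ matrix and charges each of them the full gradient variance. A tiny singular value thus costs as much as a large one, and one full-rank iterate brings back the ambient dimension $d_1d_2$. That paper gives no lower bound, and it leaves open whether effective rank or singular value decay can replace $r$. We address the following question:

*What quantity governs the population gradient of multi-pass Muon?*

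Write $d=d_1+d_2$, and let $s_j$ be the singular values of the iterate, measured from any fixed reference matrix. Our answer is

$$\mathfrak D=\max_j\ j\cdot\min\big\{d\,v^2,\ \ d\,L^2s_j^2,\ \ \sqrt d\,\bar\sigma Ls_j\big\}.$$

Here $L$ is the smoothness constant, $v^2$ is the largest variance of the gradient in one direction, and $\bar\sigma^2$ is the trace of a common upper bound on the gradient covariances. Our contributions are the following.

- **A sharper uniform convergence theorem.** We bound the gradient deviation in terms of $\mathfrak D$, with no restriction on rank. The first entry of the minimum already recovers the earlier result.
- **Improved excess risk.** The same bound holds for Muon, also with weight decay and inexact polar factors. Each of the three entries can give a polynomial gain in the dimension (Table 1).
- **A matching lower bound.** The term $\sqrt{\mathfrak D/n}$ is attained by Muon, for every rank and whichever entry of the minimum is active.
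- **Higher-order smoothness.** For losses with $k$ bounded derivatives, the factor $\sqrt d$ drops to $d^{1/k}$.

| Setting | Statistical error, up to logarithms |
|---|---|
| Rank $\le r$ (Anonymous, 2026) | $\sqrt{rd/n}+rd/n$ |
| Any rank, $s_j\lesssim j^{-1/2}$ | $\sqrt{d/n}$ |
| Rank $\le r$, $\bar\sigma\lesssim1$ | $\sqrt{(q+r\sqrt d)/n}+rd/n$ |
| The same, with $k$ bounded derivatives | $\sqrt{(q+rd^{1/k})/n}+rd/n$ |
| Rank $\le r$, $v^2\lesssim1/d$ | $\sqrt{q/n}+rd/n$ |

*Table 1. Here $q=\min\{d_1,d_2\}$, and $r=q$ is allowed. The smoothness constant, the noise bound and the operator norms of the iterates are $O(1)$.*

The main new idea is behind the third entry of $\mathfrak D$. The gradient noise is itself a gradient. If it is small along some direction at every point, the centered loss barely changes along that direction. Smoothness then forces every other component of the noise to change little as well. Directions of low variance therefore contribute much less than a parameter count suggests.

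## 2 Related Work

**Convergence of Muon.** With a fresh example at each step, Muon has rate $n^{-1/4}$ (Pethick et al., 2025; Shen et al., 2026), and variance reduction gives $n^{-1/3}$ (Chang et al., 2025). Hübler et al. (2026) and Zhang & Lin (2026) determine the dimension dependence in the oracle model. Tao et al. (2026) obtain tight rates in terms of the noise spectrum, and our parameter $\nu$ is a pointwise form of theirs. These results do not give an $n^{-1/2}$ rate in the number of examples. Our optimization bound follows standard arguments, with weight decay treated as in Pethick et al. (2025) and Chen et al. (2025). Inexact polar factors were studied by Shulgin et al. (2025).

**Uniform convergence of gradients.** Mei et al. (2018) and Lei (2026) prove bounds that grow with the square root of the number of parameters. Foster et al. (2018) remove the dimension for structured models. Spectral truncation has been used to bound function values of networks (Magen & Shamir, 2023; Ledent et al., 2025), and we borrow that device. We combine it with chaining (Dudley, 1967) and the finite-difference argument behind Landau's (1913) inequality. Our lower bound uses exponentially many separated directions, as in Feldman (2016), and the isolation argument of Mulmuley et al. (1987).

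**Generalization of Muon.** Huang et al. (2026) prove a stability bound for function values that can grow exponentially with the number of steps. The closest work is Anonymous (2026), whose setting and error decomposition we adopt.

## 3 Problem Formulation

**Notations.** We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. By transposition we assume $q=d_1\le d_2$. The symbol $\lesssim$ hides universal constants. The symbol $\widetilde O$ also hides powers of logarithms of $n$, $T$, $d$, $1/\delta$ and of ratios of the problem constants.

Let $S=(z_1,\dots,z_n)$ be an i.i.d. sample and let $f(W;z)\ge0$ be a loss on $\mathbb R^{d_1\times d_2}$. Put

$$F(W)=\mathbb E_zf(W;z),\qquad F_S(W)=\frac1n\sum_{i=1}^nf(W;z_i),\qquad \xi(W;z)=\nabla f(W;z)-\nabla F(W).$$

**Assumption 1 (Smoothness).** We have $b_*:=\sup_z\|\nabla f(0;z)\|_*<\infty$, and for all $W,W',z$,
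$$\|\nabla f(W;z)-\nabla f(W';z)\|_*\le L\|W-W'\|_{\rm op}.$$

Fix a reference matrix $W_c$ independent of $S$, such as $0$ or the initialization. Let $\mathcal B_R=\{W:\|W-W_c\|_{\rm op}\le R\}$. Let $s_j(W)$ be the $j$-th largest singular value of $W-W_c$, with $s_j=0$ for $j>q$.

**Noise parameters.** Define
$$v(W)^2=\sup_{\|C\|_{\rm op}\le1}\mathbb E\langle\xi(W;z),C\rangle^2,\qquad \nu(W)=\operatorname{tr}\big[(\mathbb E\,\xi(W;z)\xi(W;z)^\top)^{1/2}\big].$$
Expanding in an eigenbasis of $\mathbb E\,\xi\xi^\top$ shows that $v\le\nu\le(q\,\mathbb E\|\xi\|_{\rm F}^2)^{1/2}$.

Let $G>0$ bound $\|\xi\|_*$ on $\mathcal B_R$, and let $G_F\le G$ bound $\|\xi\|_{\rm F}$ there. Let $\Sigma$ be any positive semidefinite operator on $\mathbb R^{d_1\times d_2}$ such that
$$\mathbb E\langle\xi(W;z),X\rangle^2\le\langle X,\Sigma X\rangle=:\|X\|_\Sigma^2\qquad\text{for all }W\in\mathcal B_{3R}\text{ and all }X,\tag{3.1}$$
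and put $\bar\sigma^2=\operatorname{tr}\Sigma$.

These objects always exist under Assumption 1, since a multiple of the identity satisfies (3.1). Having $\bar\sigma=O(1)$ is, however, stronger than having bounded variance, because one operator must serve all $W$.

**Algorithm.** Fix $W_0$, a stepsize $\eta$, a momentum $\beta\in[0,1)$, a batch size $B$ and a weight decay $\lambda\ge0$, all independent of $S$. We require $\eta\lambda\le1$ and $\lambda\|W_0\|_{\rm op}\le1$. For $t=0,\dots,T-1$, let $g_t$ be the average gradient at $W_t$ of $B$ examples drawn uniformly with replacement from $S$, and set
$$M_0=g_0,\qquad M_t=\beta M_{t-1}+(1-\beta)g_t,\qquad W_{t+1}=W_t-\eta(O_t+\lambda W_t).\tag{3.2}$$
Here $O_t$ is a function of $M_t$ with $\|O_t\|_{\rm op}\le1$ and $\langle M_t,O_t\rangle\ge\|M_t\|_*-\gamma$. The exact polar factor has $\gamma=0$. Together with $\lambda=0$, it gives the algorithm analyzed by Anonymous (2026).

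All iterates lie in $\mathcal B_R$, where $R=\|W_0-W_c\|_{\rm op}+T\eta$ if $\lambda=0$, and $R=\|W_c\|_{\rm op}+1/\lambda$ otherwise. We use this $R$ whenever Muon is discussed. The *excess risk* is
$$\mathcal G(W)=\|\nabla F(W)\|_*+\lambda\langle\nabla F(W),W\rangle.$$
For $\lambda=0$ it is the nuclear norm of the population gradient. For $\lambda>0$ it is $\lambda$ times the Frank–Wolfe gap on the ball of radius $1/\lambda$. We write $\mathcal G_S$ for its empirical version.

## 4 Main Results

Assumption 1 is in force throughout. Section 4.1 bounds the generalization gap, and Section 4.2 applies the bound to Muon. Section 4.3 shows that it is optimal, and Section 4.4 treats smoother losses.

### 4.1 Uniform Convergence of Gradients

With $s_j=s_j(W)$, define
$$\mathfrak D(W)=\max_{j\le q}\ j\min\big\{d\,v(W)^2,\ dL^2s_j^2,\ \sqrt d\,\bar\sigma Ls_j\big\},$$
$$\mathfrak B_n(W)=G+\max_{j\le q}\ \min\{jd,n\}\min\{G,Ls_j\}.$$
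The following theorem is proved in Appendix A.

**Theorem 1 (Uniform generalization gap).** *With probability at least $1-\delta$, every $W\in\mathcal B_R$ satisfies*
$$\|\nabla F_S(W)-\nabla F(W)\|_*=\widetilde O\bigg(\sqrt{\frac{\nu(W)^2+\mathfrak D(W)}n}+\frac{\mathfrak B_n(W)}n\bigg).$$

If $X=W-W_c$ has rank at most $r$, then
$$\mathfrak D(W)\le\min\big\{v(W)^2rd,\ \ L^2d\|X\|_{\rm F}^2,\ \ L\bar\sigma\sqrt d\,\|X\|_*\big\},\tag{4.1}$$
$$\mathfrak B_n(W)\le G+\min\big\{Grd,\ L\|X\|_{\rm F}\sqrt{dn}\big\}.\tag{4.2}$$

**Remark 1 (Comparison).** Both $v(W)^2$ and $\nu(W)^2/q$ are at most $\mathbb E\|\nabla f(W;z)\|_*^2$. Take $W_c=0$ and the first entries of (4.1) and (4.2). Up to logarithms, this gives Theorem 1 of Anonymous (2026), after passing to the empirical second moment by their Lemma 17. Our bound improves on it in three ways.

1. It uses the variance in one direction instead of the total variance. If the covariance at $W$ is at most $\sigma^2/(d_1d_2)$ times the identity, then $v(W)^2\le\sigma^2/d_2$, so $\mathfrak D(W)\le2q\sigma^2$ at every rank.
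2. Small singular values are discounted. If $s_j\lesssim j^{-1/2}$, then $\mathfrak D(W)\lesssim L^2d$, which saves a factor $q$ at full rank.
3. Even when all nonzero singular values and $v(W)$ have constant order, $\mathfrak D(W)\lesssim L\bar\sigma r\sqrt d$.

### 4.2 Generalization Analysis of Muon

We first record the optimization error. The proofs for this section are in Appendix B.

**Theorem 2 (Optimization error).** *Let $\Delta_S=F_S(W_0)-\inf F_S$ and $H=G_F\sqrt{q\log(2T/\delta)/B}$. For every $S$, with probability at least $1-\delta$,*
$$\frac1T\sum_{t<T}\mathcal G_S(W_t)\lesssim\mathrm{Opt}:=\frac{\Delta_S}{T\eta}+\frac{L\eta}{1-\beta}+H\Big(\sqrt{1-\beta}+\frac1{T(1-\beta)}\Big)+\gamma.$$

Our main theorem combines the two bounds. It also accounts for the number of examples that the run can have seen.

**Theorem 3 (Excess risk of Muon).** *Let $m=\min\{n,TB\}$. With probability at least $1-\delta$,*
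$$\frac1T\sum_{t<T}\mathcal G(W_t)=\widetilde O\Bigg(\mathrm{Opt}+\frac1T\sum_{t<T}\bigg[\frac{\nu(W_t)}{\sqrt n}+\frac{\sqrt{m\,\mathfrak D(W_t)}+\mathfrak B_m(W_t)}n\bigg]\Bigg).$$

For $\gamma=0$, $1-\beta=T^{-1/2}$ and $\eta=T^{-3/4}$, we have $\mathrm{Opt}\lesssim(\Delta_S+L+H)T^{-1/4}$. When these constants are bounded, polynomially many steps leave only the statistical terms listed in Table 1.

**Remark 2 (Comparison).** The proof of Theorem 6 in Anonymous (2026) uses its variance bound in the nuclear norm, so we compare under $\mathbb E\|\xi\|_*^2\le\sigma_*^2$. Take $W_c=0$ and $\lambda=\gamma=0$, and suppose that all iterates have rank at most $r$. Since we may take $G=2(LR+b_*)$, the bracket in Theorem 3 is at most a constant times
$$\sigma_*\sqrt{rd/n}+(LR+b_*)\,rd/n.$$
These are the statistical terms of that theorem. All three gains in Remark 1 carry over, and the maximum over the trajectory becomes an average.

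With weight decay, nothing needs to be known about the trajectory. Taking $W_c=0$ gives $\|W_t\|_*\le q/\lambda$, so the statistical error is always
$$\widetilde O\Bigg(\bar\sigma\sqrt{\frac qn}+\sqrt{\frac{L\bar\sigma}{\lambda}\cdot\frac{q\sqrt d}{n}}+\frac{Gqd}n\Bigg).$$

The factor $m$ gives a further gain that needs no structure in the spectrum or the covariance.

**Corollary 4 (Early stopping).** *Let $\lambda=\gamma=0$ and $L,G,\Delta_S=O(1)$. Suppose that $\operatorname{rank}(W_t-W_c)\le r$ for all $t$, which always holds for $r=q$, and that $n^2\ge qrd$. Take $T=\lceil(n^2/(qrd))^{1/3}\rceil$, $\eta=T^{-1/2}$, $\beta=0$ and $B=qT$. With probability at least $1-\delta$,*
$$\frac1T\sum_{t<T}\|\nabla F(W_t)\|_*=\widetilde O\big((qrd)^{1/6}n^{-1/3}\big).$$

This is smaller than $\sqrt{rd/n}$ whenever $n\ll(rd)^2/q$. It concerns sampling with replacement. If one may switch to a single pass without replacement, the known rate $(q/n)^{1/4}$ is better in that range.

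### 4.3 Lower Bounds

A lower bound for uniform convergence would leave open whether Muon avoids the bad matrices. We therefore construct a problem in which every accurate empirical stationary point is bad. The proof is in Appendix C.

**Theorem 5 (Optimality).** *There are universal constants $c,C>0$ with the following property. Let $W_c=0$, $d_2\ge2$ and $1\le r\le q$. Let $s,L,v,\bar\sigma>0$ with $v\le\sqrt q\,\bar\sigma$, and put*
$$\omega=\min\big\{v,\ Ls,\ (L\bar\sigma s)^{1/2}d^{-1/4}\big\}.$$
*There is a loss on a finite sample space that satisfies Assumption 1, has $v(W)\le v$ and $\|\xi\|_*\le\omega$ everywhere, and satisfies (3.1) everywhere with $\operatorname{tr}\Sigma\le\bar\sigma^2$, such that the following holds.*

*If $n\ge C(d_1d_2)^6$, then with probability at least $0.9$, every $W$ with*
$$\|\nabla F_S(W)\|_*\le\varepsilon_0:=\frac{c\,\omega^2}{Ls\,(d_1d_2)^3\sqrt n}$$
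*lies within operator distance $s(d_1d_2)^{-2}$ of a matrix of rank at most $r$ and operator norm at most $s$, and satisfies*
$$\|\nabla F(W)\|_*\gtrsim\omega\sqrt{rd/n}\gtrsim\sqrt{\mathfrak D(W)/n}.$$
*In particular, Muon with $\lambda=\gamma=0$, $1-\beta=T^{-1/2}$, $\eta=T^{-3/4}$ and any sufficiently large $T$ satisfies $\frac1T\sum_{t<T}\|\nabla F(W_t)\|_*\gtrsim\omega\sqrt{rd/n}$ with probability at least $0.8$.*

**Remark 3.** The number $rd\,\omega^2$ is the $r$-th term in the definition of $\mathfrak D$ when $s_r=s$ and $v(W)=v$. Hence no term of that maximum can be reduced by more than a constant factor, and the exponent of $d$ in the third entry is exact. The condition $v\le\sqrt q\,\bar\sigma$ is no restriction, because $v(W)\le\sqrt q\,\bar\sigma$ for every loss. For large $s$ and $\bar\sigma$, the theorem also shows that the converged rate $\sqrt{rd/n}$ cannot be improved from rank and variance information alone.

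### 4.4 Nearly Dimension-independent Bounds

With more derivatives, the dependence of the leading term on $d$ becomes an arbitrarily small power. The proof is in Appendix A.4.

**Theorem 6 (Higher-order smoothness).** *Let $k\ge2$. Suppose also that $|\frac{\mathrm d^k}{\mathrm dt^k}f(W+tC;z)|\le L_k$ for all $W,t,z$ and all $\|C\|_{\rm op}\le1$. Then Theorems 1 and 3 hold, with constants depending on $k$, when $\mathfrak D(W)$ is replaced by*
$$\operatorname{rank}(W-W_c)\cdot\Big(\bar\sigma^2+L_k^{2/k}\big(\bar\sigma s_1(W)\big)^{2-2/k}d^{1/k}\Big).$$

## 5 Conclusion and Future Work

We replaced the parameter count $r(d_1+d_2)$ in the generalization analysis of Muon by the quantity $\mathfrak D$, and we showed that Muon attains the resulting rate. This answers the question of Anonymous (2026) about effective rank and singular value decay. It also shows that a common covariance bound changes the exponent of the dimension.

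Our lower bound needs $n\gtrsim(d_1d_2)^6$ and a run that reaches an accurate stationary point. The exact rates for smaller samples and for early stopping are not settled here. It would also be useful to measure $v$ and $\bar\sigma$ in large networks.

## A Proof of Uniform Convergence of Gradients

### A.1 Useful Lemmas

Write $\mathcal E(W)=\nabla F_S(W)-\nabla F(W)$. Concavity of $A\mapsto\operatorname{tr}A^{1/2}$ gives
$$\mathbb E\|\mathcal E(W)\|_*\le\operatorname{tr}\big[(\mathbb E\,\mathcal E(W)\mathcal E(W)^\top)^{1/2}\big]=\nu(W)/\sqrt n.\tag{A.1}$$

The next lemma is Theorem 2.3 of Bousquet (2002), applied to the functionals $\langle\cdot,C\rangle$ with $\|C\|_{\rm op}\le1$ and simplified by $2\sqrt{ab}\le a+b$. For $x>n$ it is trivial.

**Lemma 7.** *Let $\bar\zeta$ be the average of $n$ independent copies of a centered random matrix $\zeta$. Suppose that $\|\zeta\|_*\le b$ and that $\mathbb E\langle\zeta,C\rangle^2\le w^2$ whenever $\|C\|_{\rm op}\le1$. With probability at least $1-e^{-x}$,*
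$$\|\bar\zeta\|_*\le2\,\mathbb E\|\bar\zeta\|_*+w\sqrt{2x/n}+2b\min\{1,x/n\}.$$

Let $\Omega(a,b)$ be the supremum of $\|\langle\xi(W;z)-\xi(W';z),C\rangle\|_{L^2}$ over all $\|C\|_{\rm op}\le1$ and all $W,W'\in\mathcal B_R$ with $\|W-W'\|_{\rm op}\le a$ and $\|W-W'\|_\Sigma\le b$. The next lemma is where we use that $\xi$ is a gradient.

**Lemma 8 (Increments of the noise).** *We have $\Omega(a,b)\le\min\{La,\,3\sqrt{Lb}\}$.*

*Proof.* Centering does not increase the $L^2$ norm, so Assumption 1 gives the first bound.

For the second, let $e(W)=f(W;z)-F(W)$, so that $\nabla e=\xi$. Integrating along a segment and using (3.1) and Minkowski's inequality gives
$$\|e(V)-e(V')\|_{L^2}\le\|V-V'\|_\Sigma\qquad(V,V'\in\mathcal B_{3R}).\tag{A.2}$$
Let $0<t\le2R$. By smoothness, $\langle\nabla f(W;z),C\rangle$ differs from $[f(W+tC;z)-f(W;z)]/t$ by at most $Lt/2$. After centering,
$$\Big\|\langle\xi(W;z),C\rangle-\frac{e(W+tC)-e(W)}t\Big\|_{L^2}\le\frac{Lt}2,$$
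and the same holds at $W'$. Apply (A.2) to the pairs $(W,W')$ and $(W+tC,W'+tC)$, both of which have difference $W-W'$. We obtain
$$\Omega(a,b)\le2b/t+Lt.$$
If $\sqrt{b/L}\le2R$, let $t\to\sqrt{b/L}$. Otherwise $\Omega(a,b)\le2LR\le\sqrt{Lb}$. ∎

### A.2 Chaining over Rank and Covariance

Let $\tau_j(W)=(\sum_{i>j}s_i(W)^2)^{1/2}$. Put $l_*=\lceil\log_2(qd)\rceil$ and $j_l=\min\{q,\lfloor2^l/d\rfloor\}$. For $\varepsilon>0$ define
$$a_l=4s_{j_l+1}(W)+4\varepsilon,\qquad b_l=4\bar\sigma2^{-l/2}\tau_{j_l}(W)+6\bar\sigma\varepsilon,\qquad w_l=\min\{v(W)+L\varepsilon,\ \Omega(a_l,b_l)\}.$$

**Lemma 9.** *Let $\Gamma=\log\big(ed\,(1+(R+G/L)/\varepsilon)/\delta\big)$. With probability at least $1-\delta$, every $W\in\mathcal B_R$ satisfies*
$$\|\mathcal E(W)\|_*\lesssim\Gamma\Bigg[\frac Gn+L\varepsilon+\sum_{l=0}^{l_*-1}\bigg(\frac{\nu(W)+L\varepsilon+2^{l/2}w_l}{\sqrt n}+\frac{\min\{2^l,n\}\min\{G,La_l\}}n\bigg)\Bigg].$$

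*Proof.* **Step 1: Nets.** Let $[W]_j$ be a rank-$j$ truncated SVD of $W-W_c$. Let $Q_l$ project onto the top $\min\{2^l,d_1d_2\}$ eigenvectors of $\Sigma$. At level $l$ we describe $W\in\mathcal B_R$ by six features:
$$[W]_{j_l},\quad Q_l(W-W_c),\quad s_{j_l+1}(W),\quad\tau_{j_l}(W),\quad v(W)/L,\quad\nu(W)/L.$$
The first is a product of two factors of operator norm at most $\sqrt R$, which have $j_ld\le2^l$ entries in total. The second lies in a Euclidean ball of dimension at most $2^l$ and radius $\sqrt qR$. The others are scalars in $[0,\sqrt q(R+G/L)]$.

By the volumetric covering bound, $\mathcal B_R$ can be partitioned into $\exp(O(2^l\Gamma))$ cells on which each feature varies by at most $\varepsilon$, in Frobenius norm for the two matrices. Choose one point in each cell, and let $\pi_lW$ be the point chosen in the cell of $W$. Then
$$\|W-\pi_lW\|_{\rm op}\le2s_{j_l+1}(W)+2\varepsilon,\qquad\|W-\pi_lW\|_{\rm F}\le2\tau_{j_l}(W)+2\varepsilon.$$
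The eigenvalues of $\Sigma$ outside the range of $Q_l$ are at most $2^{-l}\bar\sigma^2$. Hence
$$\|W-\pi_lW\|_\Sigma\le\bar\sigma\varepsilon+\bar\sigma2^{-l/2}\|W-\pi_lW\|_{\rm F}\le b_l/2.$$
Both $a_l$ and $b_l$ are nonincreasing in $l$, so
$$\|\pi_{l+1}W-\pi_lW\|_{\rm op}\le a_l,\qquad\|\pi_{l+1}W-\pi_lW\|_\Sigma\le b_l.\tag{A.3}$$

**Step 2: Union bound.** Apply Lemma 7 with $x=C\Gamma$ to $\xi(V;z)$ for each chosen point $V$ of level $0$. Apply it with $x=C2^l\Gamma$ to $\xi(V';z)-\xi(V;z)$ for each pair of chosen points of levels $l+1$ and $l$. Each application uses the variance and range of that point or pair. For a large universal $C$, all these bounds hold together with probability at least $1-\delta$.

**Step 3: Summation.** Write
$$\mathcal E(W)=\mathcal E(\pi_0W)+\sum_{l<l_*}\big[\mathcal E(\pi_{l+1}W)-\mathcal E(\pi_lW)\big]+\big[\mathcal E(W)-\mathcal E(\pi_{l_*}W)\big].$$
For the $l$-th link, the expectation in Lemma 7 is at most $2(\nu(W)+L\varepsilon)/\sqrt n$ by (A.1). By (A.3), its variance parameter is at most $2w_l$ and its range parameter is at most $2\min\{G,La_l\}$.

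Since $v\le\nu$, the first term has norm $\lesssim\Gamma[(\nu(W)+L\varepsilon)/\sqrt n+G/n]$. Since $j_{l_*}=q$, the last term has norm at most $4L\varepsilon$. Adding these bounds proves the lemma. ∎

### A.3 Proof of Theorem 1

Choose $\varepsilon$ so that $d^2(L\varepsilon+\sqrt{L\bar\sigma\varepsilon})=G/n$. By Lemma 8, all terms involving $\varepsilon$ in Lemma 9 then add up to $\widetilde O(G/n)$, and we omit them below.

Fix $l<l_*$ and put $j=j_l+1$. Then $j\le q$ and $2^l\le jd$, so
$$\min\{2^l,n\}\min\{G,La_l\}\lesssim\mathfrak B_n(W).$$
It remains to show that $2^{l/2}w_l=\widetilde O(\sqrt{\mathfrak D(W)})$. Put
$$\alpha=\bar\sigma/\sqrt d,\qquad x_i=Ls_i(W),\qquad\omega_i=\min\{v(W),x_i,\sqrt{\alpha x_i}\},$$
so that $\mathfrak D(W)=d\max_ii\omega_i^2$. Let $i\ge j$ maximize $is_i^2$ among the indices at least $j$. Then $\tau_{j-1}^2\le\log(eq)\,is_i^2$. Lemma 8 and $2^l\le jd$ give
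$$2^{l/2}w_l\lesssim\log^{1/4}(eq)\,\sqrt d\;Y,\qquad Y:=\min\big\{\sqrt j\,v(W),\ \sqrt j\,x_j,\ (\alpha x_i)^{1/2}(ij)^{1/4}\big\}.$$

If $\omega_j$ equals $v(W)$ or $x_j$, then $Y\le\sqrt j\,\omega_j$.

Otherwise $\omega_j=\sqrt{\alpha x_j}<\min\{v(W),x_j\}$. This implies $\alpha\le\omega_j$ and $\sqrt{\alpha x_i}\le\omega_j$. It also implies that $\omega_i$ equals $x_i$ or $\sqrt{\alpha x_i}$. In both cases $\alpha x_i\le\omega_i\omega_j$, and so
$$Y\le\big(\sqrt i\,\omega_i\cdot\sqrt j\,\omega_j\big)^{1/2}.$$

Thus $\sqrt d\,Y\le\sqrt{\mathfrak D(W)}$ in all cases. Summing over the $O(\log d)$ levels completes the proof. ∎

### A.4 Proof of Theorem 6

By Lagrange interpolation, there are coefficients $c_0,\dots,c_{k-1}$ such that $P'(0)=\sum_ic_iP(i/k)$ for all polynomials $P$ of degree less than $k$. Taylor's theorem then gives
$$\Big|\langle\nabla f(W;z),C\rangle-\frac1t\sum_ic_if\big(W+\tfrac{it}kC;z\big)\Big|\le C_kL_kt^{k-1},$$
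where $C_k$ denotes a constant depending only on $k$. Center this estimate and apply (A.2) at each node, as in Lemma 8. For $0<t\le R$ we get $\Omega(a,b)\le C_k(b/t+L_kt^{k-1})$. The choice $t=\min\{R,(b/L_k)^{1/k}\}$ yields
$$\Omega(a,b)\le C_k\big(b/R+L_k^{1/k}b^{1-1/k}\big).$$

Apply Lemma 9 with $\varepsilon$ polynomially small, so that its contributions are again $\widetilde O(G/n)$. Let $r=\operatorname{rank}(W-W_c)$. If $2^l\ge rd$, then $\tau_{j_l}=0$. If $2^l<rd$, then $\tau_{j_l}\le\sqrt r\,s_1\le\sqrt rR$, and therefore
$$2^{l/2}w_l\le C_k\sqrt r\,\Big(\bar\sigma+L_k^{1/k}(\bar\sigma s_1)^{1-1/k}d^{1/(2k)}\Big).$$
The other terms of Lemma 9 are unchanged, which proves the new form of Theorem 1. The proof of Theorem 3 uses $\mathfrak D$ only through Theorem 1. ∎

## B Proof of Generalization Analysis of Muon

### B.1 Proof of Theorem 2

Induction on (3.2) gives $\lambda\|W_t\|_{\rm op}\le1$, so each step has operator norm at most $2\eta$. Write $\nabla_t=\nabla F_S(W_t)$. The conditions on $O_t$ give
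$$\langle\nabla_t,O_t\rangle\ge\|\nabla_t\|_*-2\|M_t-\nabla_t\|_*-\gamma.$$
By smoothness,
$$\mathcal G_S(W_t)\le\frac{F_S(W_t)-F_S(W_{t+1})}\eta+2L\eta+\gamma+2\|M_t-\nabla_t\|_*.\tag{B.1}$$

Let $\bar M_0=\nabla_0$ and $\bar M_t=\beta\bar M_{t-1}+(1-\beta)\nabla_t$. Then
$$\|\bar M_t-\nabla_t\|_*\le\beta\|\bar M_{t-1}-\nabla_{t-1}\|_*+2L\eta,$$
so $\|\bar M_t-\nabla_t\|_*\le2L\eta/(1-\beta)$. Moreover,
$$M_t-\bar M_t=\beta^t(g_0-\nabla_0)+(1-\beta)\sum_{i=1}^t\beta^{t-i}(g_i-\nabla_i).$$
Split each batch into its $B$ draws. This writes $M_t-\bar M_t$ as a sum of martingale differences whose squared Frobenius bounds add up to at most $V_t=4G_F^2(\beta^{2t}+1-\beta)/B$.

In a Hilbert space, such a sum has norm at least $u$ with probability at most $2\exp(-u^2/(2V_t))$ (Pinelis, 1994, Theorem 3.5). A union bound over $t$ and $\|\cdot\|_*\le\sqrt q\|\cdot\|_{\rm F}$ give
$$\|M_t-\bar M_t\|_*\lesssim H\big(\beta^t+\sqrt{1-\beta}\big)\qquad\text{for all }t<T.$$
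Averaging (B.1) over $t$ completes the proof. ∎

### B.2 Proof of Theorem 3

Condition on the sequence of sampled indices, which is independent of $S$. Let $U$ be the set of indices that occur, and put $u=|U|\le m$. The iterates depend on the data only through $(z_i)_{i\in U}$. Write $\mathcal E_U$ and $\mathcal E_{U^c}$ for the gradient deviations of the two subsamples, so that
$$\mathcal E(W_t)=\frac un\,\mathcal E_U(W_t)+\frac{n-u}n\,\mathcal E_{U^c}(W_t).$$

Theorem 1 with sample size $u$ bounds the norm of the first term by
$$\widetilde O\Big(\big[\sqrt u\,\nu(W_t)+\sqrt{u\,\mathfrak D(W_t)}+\mathfrak B_u(W_t)\big]/n\Big).$$
The examples outside $U$ are independent of the iterates. Lemma 7, (A.1), $v\le\nu$ and a union bound over $t$ therefore bound the norm of the second term by $\widetilde O(\nu(W_t)/\sqrt n+G/n)$.

Finally, $\mathcal G(W_t)\le\mathcal G_S(W_t)+2\|\mathcal E(W_t)\|_*$. Combine these estimates with Theorem 2, giving each of the three events failure probability $\delta/3$. ∎

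### B.3 Proof of Corollary 4

The stated parameters give $\mathrm{Opt}=\widetilde O(T^{-1/2})$ and $m\le qT^2$. We also have $\nu\le\sqrt qG$, $\mathfrak D\le G^2rd$ and $\mathfrak B_m\le2G\sqrt{mrd}$. Theorem 3 therefore gives
$$\widetilde O\big(T^{-1/2}+\sqrt{q/n}+T\sqrt{qrd}/n\big).$$
The first and last terms have order $(qrd)^{1/6}n^{-1/3}$. The middle term is no larger, since $q^2\le nrd$. ∎

## C Proof of the Lower Bound

The loss below has a convex part and a small coupling term. The convex part steers every empirical stationary point to the vertex of a polytope that correlates best with the sample. The coupling term turns this correlation into a population gradient.

By decreasing $s$ without changing $\omega$, we may assume that $\omega=\min\{Ls,(L\bar\sigma s)^{1/2}d^{-1/4}\}$. This only strengthens the claim.

### C.1 A Codebook Correlated with the Sample

Let $\mathcal A$ be the space of matrices supported on the off-diagonal positions of the first $r$ rows. Its dimension is $p=r(d_2-1)\ge rd_2/2\ge rd/4$. An example $Z$ is a uniformly random sign matrix in $\mathcal A$. Bars denote sample averages, and $\theta=\sqrt{p/n}$.

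There is a universal $C_1$ such that $\|Z\|_{\rm op}\le C_1\sqrt{d_2}$ with probability at least $0.99$ (Vershynin, 2018, Theorem 4.4.5). Among the sign matrices in $\mathcal A$ that satisfy this bound, take a maximal family $\{\Xi_i\}$ with pairwise Frobenius distances at least $\sqrt p/4000$. Let $\zeta_i(Z)$ be $\langle Z,\Xi_i\rangle/\sqrt p$ clipped to $[-K,K]$, for a universal constant $K$. By symmetry, $\mathbb E\zeta_i=0$.

**Lemma 10.** *Suppose that $K$ and $n/p^2$ exceed suitable universal constants. With probability at least $0.9$, we have $\|\bar Z\|_{\rm F}\le10\theta$ and $\max_i|\bar\zeta_i|\le11\theta$, and there is an index $\star$ with*
$$\bar\zeta_\star\ge\frac\theta{800},\qquad\langle\bar Z,\Xi_\star-\Xi_i\rangle\ge\frac1{100p\sqrt n}\quad\text{for all }i\ne\star.$$

*Proof.* An average of $n$ signs has atoms of mass at most $n^{-1/2}$, spaced $2/n$ apart. It therefore falls in a given interval of length $u/\sqrt n$ with probability at most $u/2+n^{-1/2}$.

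*Correlation.* By Markov's inequality, $\|\bar Z\|_{\rm F}\le10\theta$ with probability at least $0.99$. Each of the $p$ entries of $\bar Z$ has modulus at most $0.01/\sqrt n$ with probability at most $0.02$. So with probability at least $0.96$, at least half of them are larger, and then $\langle\bar Z,\operatorname{sign}\bar Z\rangle\ge\sqrt p\,\theta/200$.

With ties broken by fair coins, $\operatorname{sign}\bar Z$ is uniform. By maximality of the family, it lies within $\sqrt p/4000$ of some $\Xi_i$ with probability at least $0.99$. On these events, an index $\star$ maximizing $\langle\bar Z,\Xi_i\rangle$ satisfies
$$\langle\bar Z,\Xi_\star\rangle\ge\sqrt p\,\theta/400.$$

*Isolation.* Let $\rho=1/(100p\sqrt n)$. Fix a position at which the codewords do not all agree, and condition on the other entries of $\bar Z$. Take the best score among codewords with $+1$ at this position, and subtract the best score among those with $-1$. This difference is twice the corresponding entry of $\bar Z$ plus a constant. Its modulus is at most $\rho$ with probability at most $1/(200p)+n^{-1/2}$.

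If the two best scores are within $\rho$, this event occurs at a position where their codewords differ. By a union bound, that has probability at most $0.01$.

*Clipping.* The variable $X_i=\langle Z,\Xi_i\rangle/\sqrt p$ is $O(1)$-subgaussian, and $|X_i-\zeta_i|\le X_i^2/K$. Hence $X_i-\zeta_i$ is centered with subexponential norm $O(1/K)$. Apply Bernstein's inequality and a union bound over at most $2^p$ codewords. For large $K$, this gives $\max_i|\bar X_i-\bar\zeta_i|\le\theta/800$ with probability at least $0.99$.

Since $|\bar X_i|\le10\theta$ and $\bar X_\star\ge\theta/400$, all claims follow. The failure probabilities add up to at most $0.08$. ∎

### C.2 The Loss

Let $P$ keep the first $r$ rows of a matrix, and define the inner product
$$(X,Y)=\tfrac1r\langle PX,PY\rangle+\tfrac1q\langle X-PX,Y-PY\rangle.$$
Its norm $|\cdot|$ satisfies $q^{-1/2}\|X\|_{\rm op}\le|X|\le\sqrt2\|X\|_{\rm op}$. Let $\Pi$ be the orthogonal projection onto $\mathcal A$. Distances and projections in the construction refer to $|\cdot|$.

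Let $y(W)=q^{-1}\sum_{j\le q}W_{jj}$. Then $y(W)=(W,D)$, where $D$ is diagonal with its first $r$ entries equal to $r/q$ and the others equal to $1$. We have
$$\|D\|_{\rm op}\le1,\qquad\Pi D=0,\qquad y(D)=|D|^2\in[3/4,1].$$

Put $A_i=s\,\Xi_i/(C_1\sqrt{d_2})$, and let $\mathcal P$ be the convex hull of these matrices. Each $A_i$ has rank at most $r$ and satisfies $|A_i|\le\|A_i\|_{\rm op}\le s$. Distinct ones are at distance at least $c_1s$ for a universal $c_1>0$.

Fix a smooth $\varphi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/3,\infty)$. The functions $\varphi_i(W)=\varphi(|\Pi W-A_i|/(c_1s))$ have disjoint supports. For small universal constants $c_3\le c_2$, set
$$L_0=c_2L,\qquad h=c_3\omega,\qquad b=h^2/(L_0s).$$
Then $h\le L_0s$, $b\le h$ and $b\le c_3\bar\sigma/\sqrt d$. Define
$$f(W;Z)=c_0+\frac{L_0}2\operatorname{dist}(W,\mathcal P)^2-\frac b{\sqrt{rp}}\langle Z,W\rangle-\frac{h^2}{L_0}\sin\Big(\frac{L_0y(W)}h\Big)\sum_i\zeta_i(Z)\varphi_i(W),$$
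where the constant $c_0$ makes $f$ nonnegative. The last two terms have mean zero, so
$$F(W)=c_0+\frac{L_0}2\operatorname{dist}(W,\mathcal P)^2.$$

*Smoothness.* With respect to $|\cdot|$, the function $F$ is $L_0$-smooth. The Hessian of the last term of $f$ has norm
$$\lesssim L_0+h/s+h^2/(L_0s^2)\lesssim L_0.$$
Since $|X|\le\sqrt2\|X\|_{\rm op}$, Assumption 1 holds when $c_2$ is small.

*Noise.* Differentiation gives, for all $W,Z,X$,
$$|\langle\xi(W;Z),X\rangle|\lesssim h|y(X)|+b|\Pi X|.$$
Thus $\|\xi\|_*\lesssim h$. Moreover, (3.1) holds with a universal multiple of the quadratic form $h^2y(X)^2+b^2\|\Pi X\|_{\rm F}^2/r$. Its trace is
$$h^2/q+b^2p/r\le2c_3^2\bar\sigma^2,$$
where we used $\omega\le v\le\sqrt q\,\bar\sigma$. For small $c_3$, the loss has all the properties stated in Theorem 5.

### C.3 Proof of Theorem 5

Work on the event of Lemma 10. Put $g=c_4b/(p^2\sqrt n)$ for a small universal $c_4$, and note that $g\le c_4h\theta$. We then take $c$ small and $C$ large. If $\|\nabla F_S(W)\|_*\le\varepsilon_0$, then
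$$|\langle\nabla F_S(W),X\rangle|\le\sqrt q\,\varepsilon_0|X|\le g|X|\qquad\text{for all }X.\tag{C.1}$$
Let $A$ be the projection of $W$ onto $\mathcal P$, so that $\langle\nabla F(W),X\rangle=L_0(W-A,X)$. Write $y=y(W)$ and $\bar\psi=\sum_i\bar\zeta_i\varphi_i(W)$.

**Step 1: The coordinate $y$ is small.** Taking $X=D$ in (C.1) gives
$$\big|L_0y-h\,y(D)\cos(L_0y/h)\,\bar\psi\big|\le g.\tag{C.2}$$
Since $|\bar\psi|\le11\theta$, we get $|L_0y/h|\le12\theta$.

**Step 2: The projection is the best vertex.** The functional $y$ vanishes on $\mathcal A$. By Step 1, the derivative of the empirical coupling term along $X\in\mathcal A$ is therefore $O(b\theta^2|X|)$. Since $n\ge Cp^6$, this is at most $g|X|$. Hence
$$\Big|L_0(W-A,X)-\frac b{\sqrt{rp}}\langle\bar Z,X\rangle\Big|\le2g|X|\qquad(X\in\mathcal A).$$
Take $X=A_\star-A$. Because $A$ is a projection onto a convex set, $(W-A,X)\le0$.

Write $A$ as a convex combination of the $A_i$, with total weight $\mu$ on indices other than $\star$. Then $|X|\le2s\mu$, and the gap in Lemma 10 gives
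$$\frac{\mu\,bs}{150C_1p^2\sqrt n}\le\frac b{\sqrt{rp}}\langle\bar Z,X\rangle\le4gs\mu.$$
For $c_4<1/(600C_1)$ this forces $\mu=0$. Thus $A=A_\star$.

**Step 3: The point $W$ is close to that vertex.** By Lemma 10 and Step 1, the derivative of $F_S-F$ at $W$ along any $X$ is $O(h\theta|X|)$. Together with (C.1), this gives $L_0|W-A_\star|\lesssim h\theta$, so $|W-A_\star|\lesssim s\theta$. For large $C$ it follows that
$$\varphi_\star(W)=1,\qquad\|W-A_\star\|_{\rm op}\le\sqrt q\,|W-A_\star|\le s(d_1d_2)^{-2}.$$
In particular, $s_j(W)\le2s$ for $j\le r$, and $s_j(W)\le s(d_1d_2)^{-2}$ for $j>r$. With our normalization of $s$, this gives $\mathfrak D(W)\lesssim rd\,\omega^2$.

**Step 4: The population gradient is large.** We now have $\bar\psi=\bar\zeta_\star\ge\theta/800$ and $\cos(L_0y/h)\ge1/2$. By (C.2), for small $c_4$,
$$\|\nabla F(W)\|_*\ge\langle\nabla F(W),D\rangle=L_0y\ge\frac38\cdot\frac{h\theta}{800}-g\gtrsim\omega\sqrt{\frac{rd}n}.$$

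**Step 5: Muon.** The noise bounds hold on the whole space. For all sufficiently large $T$, Theorem 2 therefore gives $\frac1T\sum_{t<T}\|\nabla F_S(W_t)\|_*\le\varepsilon_0/2$ with probability at least $0.9$. At least half of the iterates then have empirical gradient at most $\varepsilon_0$, and Step 4 applies to each of them. This event and the event of Lemma 10 hold together with probability at least $0.8$. ∎
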